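\documentclass[journal, onecolumn, 11pt]{IEEEtran}
\usepackage{amsthm,amssymb}
\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand\E{\mathbb{E}}
\newcommand\bX{\mathbf{X}}
\newcommand\bY{\mathbf{Y}}
\newcommand\bZ{\mathbf{Z}}
\newcommand\eH{\hat H}

\title{Minimum-Entropy Couplings and\\ Distributed Random Number Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Several parties each roll a loaded die with finitely many faces.
The rounds are i.i.d., but the dice within a round may be dependent.  An {\em
extracting protocol\/} deterministically turns the rolls into bits that are
exactly unbiased and jointly independent, whatever the joint distribution is.
We determine the possible output rates when the expected communication is
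sublinear in the number $n$ of rounds.  Each set of parties is limited by the
{\em minimum entropy of a coupling\/} of its dice, and there is no other
limit; an expected $O(\log n)$ bits of communication suffice.  For two
parties, protocols tuned to the marginals come within two bits per round of
this optimal total rate with no communication at all.  For two parties we also
find the whole trade-off between expected communication and total rate in two
cases: when the dice happen to be independent, and, in closed form, for a pair
of correlated fair coins.
\end{abstract}

\section{Introduction}
A procedure is {\em extracting\/} if it converts the rolls of a loaded die
into exactly unbiased bits without being told how the die is loaded.  The
oldest one, due to von Neumann~\cite{vonNeumann}, reads coin tosses in pairs
and applies
\begin{equation}\label{eq:vN}
01\mapsto 0,\quad 10\mapsto 1,\quad 00,11\mapsto\lambda,
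\end{equation}
where $\lambda$ is the empty string.  Elias~\cite{elias} and
Peres~\cite{peres} raised the output rate to the entropy of the source, and
the entropy is attained for Markov sources as
well~\cite{zhou-markov,seroussi}.  In these works one party sees the whole
source.

The binarizations of Zhou and Bruck~\cite{zhou-dice} and Pae~\cite{pae} can be
read as a first step toward many parties.  A binary tree with the faces of a
die at its leaves splits the die into coins, one for each node.  Pae shows
that, although these coins are dependent, extracting from each of them
separately gives independent bits and loses no entropy.  But the dependence in
a binarization has a special, known form.  What can be extracted from sources
that are held in different places and depend on one another in an unknown way?
If a vanishing error is tolerated, the answer is the joint entropy: separate
hashing attains it for a known distribution~\cite{oohama,yassaee}, and
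sublinear communication suffices to estimate the distribution.  To our
knowledge the exact problem has not been treated.  (In \cite{bogdanov,beigi}
the parties have the opposite aim of producing {\em equal\/} bits.)

In this paper we show that the exact problem has a different answer.  A {\em
coupling\/} of several dice is any joint distribution that has them as its
marginals.  Let $H_*$ be the least entropy of a coupling, a quantity that has
been studied as an optimization problem~\cite{kovacevic,cicalese,li}.  With
sublinear expected communication, a vector of output rates is achievable if and
only if every set of parties outputs at most the $H_*$ of its dice
(Theorem~\ref{thm:main}).  The true dependence plays no role.  Two parties
whose protocol is tuned to their marginals get within two bits of $H_*$ without
communicating (Theorem~\ref{thm:silent}).  For two parties and linear
communication we give inner and outer bounds, which meet for independent dice
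(Theorem~\ref{thm:linear}), and we solve the case of two correlated fair coins
explicitly (Theorem~\ref{thm:coins}).

Consider two coins with biases $1/2$ and $1/4$.  Here are two of their
couplings:
\[
\begin{array}{c|cc}
 &0&1\\ \hline 0&3/8&1/8\\ 1&3/8&1/8
\end{array}
\qquad\qquad
\begin{array}{c|cc}
 &0&1\\ \hline 0&1/2&0\\ 1&1/4&1/4
\end{array}
\]
Suppose that the left table is the truth, so that the coins are independent and
have joint entropy $1.81$.  The parties may not simply apply \eqref{eq:vN} to
their own tosses, because the slightest correlation between the coins would
correlate the outputs.  The right table has the least entropy, $H_*=1.5$, and
$1.5$ bits per round is exactly what can be extracted with sublinear
communication.

The reason is that an extracting protocol must be right on every input,
however unlikely.  A short conversation can convince the parties that their
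sequences are almost surely aligned as on the left.  It cannot usually exclude
that they are aligned nearly as on the right, and they may output no more than
that alignment would support.  Conversely, they can hash their sequences so
that no output is too frequent under any alignment, and make up the small
deficits on rare occasions when they disclose everything.

\section{Extracting Protocols and Couplings}
\subsection{Extracting Protocols}
There are $k\ge2$ parties, and the die of party $i$ has a finite set $A_i$ of
faces.  A round is an element of $A=A_1\times\dots\times A_k$, drawn from a
distribution $p$ with marginals $p_1,\dots,p_k$.  Put $m=|A|$.  After $n$
independent rounds party $i$ holds $x_i\in A_i^n$.  The {\em input\/} is
$x=(x_1,\dots,x_k)$, or $\bX$ when it is regarded as random, and
$x_S=(x_i)_{i\in S}$.  Logarithms are binary, $h$ is the binary entropy
function, and implied constants may depend on $k$ and $m$.

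The {\em type\/} of $x_S$ is the empirical distribution of its $n$ rounds, and
$\eH(x_S)$ is the entropy of the type.  The sequences of a given type form an
{\em equiprobable set}.  The permutations of the rounds act transitively on
it.  There are at most $(n+1)^m$ types, and the equiprobable set of $x_S$ has
between $(n+1)^{-m}2^{n\eH(x_S)}$ and $2^{n\eH(x_S)}$ elements~\cite{cover}.

A {\em protocol\/} is a finite binary tree.  Each internal node belongs to a
party, who chooses the branch as a function of its own sequence and announces
the choice to all.  The leaf $\Pi$ that is reached is the {\em transcript},
and its depth $|\Pi|$ is the number of bits communicated; thus
$H(\Pi)\le\E|\Pi|$.  Party $i$ then outputs a string $\Psi_i(x)\in\{0,1\}^*$
that is a function of $\Pi$ and $x_i$.  The dice are the only source of
randomness.  The inputs that lead to a given leaf form a product set
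$B_1\times\dots\times B_k$.

\begin{definition}\label{def:extracting}
A protocol is {\em extracting} if, under every distribution on $A$, the
probability that $(\Psi_1,\dots,\Psi_k)=(z_1,\dots,z_k)$ depends only on the
lengths $|z_1|,\dots,|z_k|$.
\end{definition}
\noindent The concatenation $\Psi_1*\dots*\Psi_k$ is then $m$-extracting in
the sense of~\cite{pae}.  A protocol is extracting if, within each
equiprobable set of inputs, tuples with the same lengths occur equally often.

\begin{definition}
A vector $R\in[0,\infty)^k$ is {\em achievable at $p$ with cost $c$} if there
are extracting protocols, one for each $n$, such that under $p$
\[
\limsup \E|\Pi|/n\le c,\qquad \liminf \E|\Psi_i|/n\ge R_i\quad(i=1,\dots,k).
\]
Achievable {\em total rates} are defined in the same way from
$\sum_i\E|\Psi_i|/n$.
\end{definition}
\noindent So a protocol may be tuned to perform well at $p$, but it has to be
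exact everywhere.  Limits of achievable points are achievable, by a diagonal
argument.

All our upper bounds come from the next lemma.  A {\em recoupling\/} is a
random input $\bX'$, defined jointly with $\Pi$, such that $(\Pi,\bX'_i)$ is
distributed as $(\Pi,\bX_i)$ for each $i$ separately.

\begin{lemma}\label{lemma:recoupling}
Let $\bX'$ be a recoupling for an extracting protocol, and let $\gamma$ be the
expected type of $\bX'_S$.  Then
\[
\sum_{i\in S}\E|\Psi_i(\bX)|\le nH(\gamma)+H(\Pi).
\]
If $S$ contains all the parties, the term $H(\Pi)$ can be dropped.
\end{lemma}
\begin{proof}
Fix an input $x$ with transcript $\pi$ and product set $\prod_iB_i$, and put
$\ell=\sum_{i\in S}|\Psi_i(x)|$.  Under any distribution, the parties in $S$
output $(\Psi_i(x))_{i\in S}$ with probability at most $2^{-\ell}$.  Let the
dice in $S$ follow the type of $x_S$, and let the other dice independently
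follow their joint marginal under $p$.  The event that $\bX_S=x_S$ and
$\bX_i\in B_i$ for all $i\notin S$ forces that output, and it has probability
at least $2^{-n\eH(x_S)}\Pr_p(\Pi=\pi)$.  Hence
\[
\ell\le n\eH(x_S)-\log\Pr\nolimits_p(\Pi=\pi),
\]
and the last term is not needed if no party lies outside $S$.

Each $\bX'_i$ lies in the $i$th factor of the product set of $\Pi$.  So $\bX'$
has transcript $\Pi$, and $\E|\Psi_i(\bX')|=\E|\Psi_i(\bX)|$.  Apply the
inequality to $x=\bX'$, take expectations, and use the concavity of entropy.
\end{proof}

\subsection{Sublinear Communication}
Let $H_*(p_i:i\in S)$ be the minimum entropy of a coupling of the $p_i$,
$i\in S$.  It is continuous in the marginals, since a change of $\delta$ in
total variation in each of them can be followed by a change of at most
$k\delta$ in any coupling.

\begin{theorem}\label{thm:main}
A vector $R\in[0,\infty)^k$ is achievable at $p$ with cost $0$ if and only if
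\begin{equation}\label{eq:region}
\sum_{i\in S}R_i\le H_*(p_i:i\in S)\qquad
\text{for every nonempty }S\subseteq\{1,\dots,k\}.
\end{equation}
Every such vector is achieved with $\E|\Pi|=O(\log n)$.  With the same
communication, one sequence of protocols achieves the largest total rate
allowed by \eqref{eq:region} at all $p$ simultaneously.  For $k=2$ this total
is $H_*(p_1,p_2)$.
\end{theorem}

Call an input {\em rich\/} for $R$ if $\eH(x_S)\ge\sum_{i\in S}R_i$ for every
$S$.  Richness depends only on the type of $x$.  Our protocols rest on the
following lemma, which is proved in Section~\ref{sec:proofs}.

\begin{lemma}[Hashing Lemma]\label{lemma:hashing}
Let $n\ge n_0(k,m)$, let $T_i\subseteq A_i^n$ be equiprobable sets, and let
$R\in[0,\infty)^k$.  Put
\[
\ell_i=\max\{0,\lfloor nR_i-(3k+m+2)\log n\rfloor\},\qquad
\ell=\ell_1+\dots+\ell_k.
\]
There are maps $f_i\colon T_i\to\{0,1\}^{\ell_i}\cup\{\bot\}$ with
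$\sum_i|f_i^{-1}(\bot)|/|T_i|\le 2k/n$ and the following property.  For every
rich equiprobable set $J\subseteq\prod_iT_i$ and every
$z\in\prod_i\{0,1\}^{\ell_i}$, at most $2^{-\ell}|J|$ inputs $x\in J$ have
$f_i(x_i)=z_i$ for all $i$.
\end{lemma}

This one-sided bound can be completed to an equality.  The idea of making an
approximation exact through a rare and expensive branch comes from the work on
exact common information~\cite{kumar,yu}.  A {\em test\/} is a protocol whose
leaves are marked ``accept'' or ``reject.''

\begin{lemma}\label{lemma:completion}
Let $n\ge n_0(k,m)$, let $R$ be a function of the types of $x_1,\dots,x_k$,
and let a test accept only inputs that are rich for their $R$.  Then there is
an extracting protocol with the following property.  Under any $p$ for which
the test uses $L$ bits on average and rejects with probability $\delta$, the
protocol uses $L+O(\log n+\delta n)$ bits on average, and except with
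probability $\delta+2k/n$ each party $i$ outputs at least $nR_i-O(\log n)$
bits.
\end{lemma}
\begin{proof}
The parties announce their types.  This determines $T_1,\dots,T_k$, $R$, and
the maps $f_i$.  They run the test, and each announces whether
$f_i(x_i)=\bot$.  If the test accepts and nobody has $\bot$, party $i$ outputs
$f_i(x_i)$.  Otherwise they all announce their sequences, and we say that the
input is {\em disclosed}.  Given the announced types, $\bX_i$ is uniform on
$T_i$, so disclosure has probability at most $\delta+2k/n$.

On disclosed inputs we may prescribe the outputs freely.  Let $J$ be a rich
equiprobable set, let $Q=\lfloor2^{-\ell}|J|\rfloor$, and let $N_z$ be the
number of its undisclosed inputs with output $z$.  By
Lemma~\ref{lemma:hashing}, $N_z\le Q$.  The number of disclosed inputs in $J$
is $|J|-\sum_zN_z\ge\sum_z(Q-N_z)$, so we can assign $Q-N_z$ of them to each
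$z$.  On the remaining disclosed inputs, which include all inputs that are not
rich, every party outputs $\lambda$.  Now tuples with the same lengths occur
equally often in every equiprobable set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\hat R$ be any point that satisfies \eqref{eq:region} with the types of
the $x_i$ in place of the $p_i$.  The type of $x_S$ is a coupling of these
types, so every input is rich for its $\hat R$.  Thus
Lemma~\ref{lemma:completion} applies to the test that always accepts, and it
gives $\E|\Pi|=O(\log n)$.

Given $R$ satisfying \eqref{eq:region}, take $\hat R_i=\max\{0,R_i-\Delta\}$,
where $\Delta$ is the largest change in a right-hand side of \eqref{eq:region}
when the $p_i$ are replaced by the types.  By continuity $\Delta\to0$ in
probability, so $R$ is achieved.  If instead $\hat R$ maximizes the total, the
protocol does not depend on $p$ and its total rate is at least as large.

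For the converse we use Marton's inequality~\cite{marton}: a distribution
$\mu$ on $A_i^n$ can be coupled with a product distribution $\nu$ so that the
expected Hamming distance is at most $\sqrt{nD(\mu\|\nu)}$.  Fix $S$ and put
$c_n=\E|\Pi|/n$.  Let $(\bZ_i)_{i\in S}$ consist of $n$ independent rounds of
a minimum-entropy coupling $\gamma_*$, drawn independently of $\Pi$.  Given
$\Pi=\pi$, let $\mu_i$ be the conditional distribution of $\bX_i$.  For
$i\in S$, draw $\bX_i'$ from $\bZ_i$ through Marton's coupling of $\mu_i$ with
$p_i^n$.  For $i\notin S$, draw $\bX'_i$ from $\mu_i$.  Then $\bX'$ is a
recoupling.

The average of $D(\mu_i\|p_i^n)$ over $\pi$ is $I(\bX_i;\Pi)\le nc_n$.  So
$\bX'_S$ and $\bZ_S$ differ in at most $kn\sqrt{c_n}$ rounds on average, and
the expected type $\gamma$ of $\bX'_S$ is within $k\sqrt{c_n}$ of $\gamma_*$
in total variation.  If $c_n\to0$, Lemma~\ref{lemma:recoupling} gives
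\[
\frac1n\sum_{i\in S}\E|\Psi_i|\le H(\gamma)+c_n\to H(\gamma_*).
\]
Finally, for $k=2$ the largest total is $H_*(p_1,p_2)$, because
$H_*(p_1,p_2)\le H(p_1)+H(p_2)$.
\end{proof}

\subsection{No Communication}
In the rest of this section $k=2$, and inputs are written $(x,y)$.  A
distribution $r$ {\em majorizes\/} $q$ if, for every $j$, the $j$ largest
probabilities of $r$ add up to at least those of $q$.  Put
\[
H^\vee(p_1,p_2)=\max\{H(r)\mid r\text{ majorizes both $p_1$ and $p_2$}\}.
\]
This is at most $H(p_1)$ and at most $H(p_2)$, and by compactness it is upper
semicontinuous.

\begin{theorem}\label{thm:silent}
Let $k=2$.  Given marginals $p_1,p_2$, every $(R_1,R_2)$ with
\[
R_1\le H(p_1),\quad R_2\le H(p_2),\quad
R_1+R_2\le H(p_1)+H(p_2)-H^\vee(p_1,p_2)
\]
is achieved, at all $p$ with these marginals, by extracting protocols with no
communication.  The last bound is at least $H_*(p_1,p_2)-2$.  If $p_2$ is the
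distribution of a function of the first die, the region is all of
\eqref{eq:region}.
\end{theorem}

Without disclosure, the parties have to balance the counts in advance.  The
tool for this is also proved in Section~\ref{sec:proofs}.

\begin{lemma}[Balancing Lemma]\label{lemma:balancing}
Let $T$ be a finite set, and let $F$ be a family of functions
$T\to\{0,1,\dots,M\}$ whose real span has dimension at most $D$.  Let $s\ge2$
be an integer with $(sM+1)^D\le2^s$.  There is a map $f\colon T\to\{0,1\}^*$
of average length at least $\log|T|-\log(s\log s)-O(1)$ such that, for each
$\phi\in F$ and for $\phi=1$, the sum $\sum_{f(x)=z}\phi(x)$ depends only on
$|z|$.
\end{lemma}
\noindent If $\log M$ and $\log D$ are $O(n)$, we may take $s=O(nD)$, and the
average length is at least $\log|T|-\log D-O(\log n)$.

\begin{proof}[Proof of Theorem~\ref{thm:silent}]
Let $J$ be an equiprobable set of inputs, with projections $T\subseteq A_1^n$
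and $T'\subseteq A_2^n$ of types $q$ and $q'$.  For $y\in T'$, define
$\phi_{y,J}(x)$ to be $1$ if $(x,y)\in J$ and $0$ otherwise.  We claim that
\begin{equation}\label{eq:rank}
\dim\operatorname{span}\{\phi_{y,J}\mid y\in T'\}
\le n^{O(1)}\,2^{nH^\vee(q,q')}.
\end{equation}
The span is the image of a linear map $\mathbb R^{T'}\to\mathbb R^T$ that
commutes with the permutations of the rounds.  By Young's
rule~\cite[Ch.~2]{sagan}, the irreducible representation indexed by a
partition $\alpha$ of $n$ occurs in $\mathbb R^T$ only if $\alpha/n$ majorizes
$q$.  Its multiplicity counts semistandard tableaux with at most $m$ rows and
$m$ letters, so it is at most $(n+1)^{m^2}$.  Its dimension is at most the
multinomial coefficient of $\alpha$, hence at most $2^{nH(\alpha/n)}$.  The
image contains only representations that occur in both $\mathbb R^T$ and
$\mathbb R^{T'}$, and there are at most $(n+1)^m$ of those.  This proves
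\eqref{eq:rank}.

Let $B$ be the set of $y$ whose type is within $n^{-1/3}$ of $p_2$ in total
variation.  On each equiprobable set $T\subseteq A_1^n$, let $\Psi_1$ be the
map that Lemma~\ref{lemma:balancing} gives for all the functions $\phi_{y,J}$
with $y\in B$.  By \eqref{eq:rank}, upper semicontinuity and the law of large
numbers, $\Psi_1$ has rate at least $H(p_1)-H^\vee(p_1,p_2)$.

The length of $\Psi_1(x)$ may still be correlated with $y$, so the second
party balances against it.  On each equiprobable set $T'\subseteq B$, let
$\Psi_2$ be the map that Lemma~\ref{lemma:balancing} gives for the functions
\[
\psi_{\ell,J}(y)=\bigl|\{x\mid (x,y)\in J,\ |\Psi_1(x)|=\ell\}\bigr|.
\]
There are $n^{O(1)}$ of them, since $\ell\le n\log m$, and their values are at
most $m^n$.  Outside $B$ put $\Psi_2=\lambda$.  Then $\Psi_2$ has rate
$H(p_2)$.

Now count the inputs in $J$ with output $(z_1,z_2)$.  If $T'\subseteq B$, the
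count is
\[
\sum_{\Psi_2(y)=z_2}\ \sum_{\Psi_1(x)=z_1}\phi_{y,J}(x)
=2^{-|z_1|}\sum_{\Psi_2(y)=z_2}\psi_{|z_1|,J}(y),
\]
with $x\in T$ and $y\in T'$, and this depends only on the two lengths.
Otherwise $z_2=\lambda$, and the count is $|J|/|T|$ times the number of
$x\in T$ with $\Psi_1(x)=z_1$, which depends only on $|z_1|$.  So the protocol
is extracting, and it achieves one corner of the region.  Exchanging the
parties gives the other.  Running the two protocols on disjoint sets of rounds
and concatenating the outputs gives the segment between them.

Let $Z$ have a distribution that attains $H^\vee$.  Cicalese, Gargano and
Vaccaro~\cite{cicalese} show that any two distributions have a coupling whose
entropy exceeds that of their greatest lower bound under majorization by at
most one bit.  Hence $Z$ can be coupled with $X\sim p_1$ and with $Y\sim p_2$
so that $H(X,Z)\le H(p_1)+1$ and $H(Y,Z)\le H(p_2)+1$.  Joining the two
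couplings along $Z$,
\[
H_*(p_1,p_2)\le H(X,Z)+H(Y,Z)-H(Z)\le H(p_1)+H(p_2)-H^\vee(p_1,p_2)+2.
\]
If $p_2$ is the distribution of a function of the first die, then $p_2$
majorizes $p_1$, so $H^\vee=H(p_2)$, while $H_*=H(p_1)$.
\end{proof}

\subsection{Linear Communication}
By talking more, two parties can rule out some couplings.  Let $(X,Y)\sim p$
be a single round.  A {\em one-round scheme\/} is a finite protocol tree, of
any depth, run on $(X,Y)$ by parties who are allowed private randomness and
who output nothing.  Its transcript $W$ satisfies
\begin{equation}\label{eq:rectangle}
\Pr(W=w\mid X=a,\,Y=b)=f_w(a)\,g_w(b)
\end{equation}
for some functions $f_w,g_w$.  Its {\em internal\/} and {\em external
information\/}~\cite{braverman} are
\[
I_{\rm int}(W)=I(W;X|Y)+I(W;Y|X),\qquad I_{\rm ext}(W)=I(W;X,Y).
\]
Define
\[
H_*[W]=\min H(X',Y'),
\]
where the minimum is over all triples $(W,X',Y')$ in which $(W,X')$ is
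distributed as $(W,X)$ and $(W,Y')$ as $(W,Y)$.  The entropy is not
conditioned on $W$.  For a constant $W$ we recover $H_*(p_1,p_2)$.

\begin{theorem}\label{thm:linear}
Let $k=2$, and let $\mathcal A$ be the set of pairs $(c,R)$ such that the
total rate $R\ge0$ is achievable at $p$ with cost $c$.  Let
$\mathcal A_{\rm int}$ be the closure of the set of pairs with
$c\ge I_{\rm int}(W)$ and $0\le R\le H_*[W]$ for some one-round scheme, and
define $\mathcal A_{\rm ext}$ likewise.  Then
\[
\mathcal A_{\rm ext}\subseteq\mathcal A\subseteq\mathcal A_{\rm int}.
\]
If the dice are independent under $p$, the three sets are equal.
\end{theorem}

The outer bound holds for each $n$, in the following form.

\begin{lemma}[Sweep Lemma]\label{lemma:sweep}
For every extracting two-party protocol and every $p$ there is a one-round
scheme with
\[
nI_{\rm int}(W)\le\E|\Pi|,\qquad \E|\Psi_1|+\E|\Psi_2|\le nH_*[W].
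\]
\end{lemma}

For the inner bound it is enough to certify the empirical entropy.  A {\em
random test\/} is a probability distribution on tests, chosen independently of
the input.

\begin{corollary}\label{cor:certify}
Suppose that there are random tests that never accept an input with
$\eH(x,y)<R$, and that under $p$ use at most $cn+o(n)$ bits on average and
accept with probability tending to $1$.  Then the total rate $R$ is achievable
at $p$ with cost $c$.
\end{corollary}
\begin{proof}
Let $\delta_n\to0$ be a positive bound on the rejection probability.  By
averaging, some fixed test has average length $L$ and rejection probability
$\delta$ with $L+n\delta/\sqrt{\delta_n}\le cn+o(n)$; in particular
$\delta\to0$.  Put $R_1=\min\{R,\eH(x)\}$ and $R_2=R-R_1$.  Accepted inputs
are rich, because $R\le\eH(x,y)\le\eH(x)+\eH(y)$.  Apply
Lemma~\ref{lemma:completion}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
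The second inclusion follows from Lemma~\ref{lemma:sweep}.  For the first we
use a theorem of Harsha, Jain, McAllester and Radhakrishnan~\cite{harsha}.
For finite random variables $U$ and $V$, and with shared randomness, a party
who sees $U$ can make public a sample of $V$ with the correct conditional
distribution, at an expected cost of $I(U;V)+2\log(I(U;V)+1)+O(1)$ bits.

Pad the scheme so that $W=(W_1,\dots,W_d)$, with the speakers alternating.
Run it on all $n$ rounds in parallel, producing the $n$ copies of $W_j$ by the
quoted theorem, applied conditionally on the earlier messages.  Given those
messages, $W_j$ depends on $(X,Y)$ only through the speaker's die.  So the
expected cost is
\[
\sum_j nI(W_j;X,Y\mid W_1,\dots,W_{j-1})+o(n)=nI_{\rm ext}(W)+o(n).
\]
The result is a public sequence $w$ of $n$ transcripts.  The parties announce
the types of $(w,x)$ and $(w,y)$.  For a fixed $\beta>0$, they accept if every
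triple $(W',X',Y')$ with these two marginals has $H(X',Y')\ge H_*[W]-\beta$.

The type of $(w,x,y)$ is such a triple, so an accepted input always has
$\eH(x,y)\ge H_*[W]-\beta$.  By compactness, the test accepts whenever the two
types are close enough to the distributions of $(W,X)$ and $(W,Y)$, and under
$p$ this has probability tending to $1$.  Apply Corollary~\ref{cor:certify}
and let $\beta\to0$.

If $X$ and $Y$ are independent, then by \eqref{eq:rectangle} they remain so
given $W$, and $I_{\rm int}(W)=I(W;X)+I(W;Y)=I_{\rm ext}(W)$.
\end{proof}

\section{Examples}

\subsection{Many Coins}
If all the dice have the same marginal $q$, then $H_*=H(q)$ for every $S$.
With sublinear communication, $k$ identical devices are therefore worth no
more than one, and taking turns is optimal.

Coins with different biases do only a little better.  Let $G$ take the value
$j\ge1$ with probability $2^{-j}$, and let coin $i$ show the $G$th binary
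digit of its bias (cf.~\cite{li}).  This is a coupling of entropy at most
$H(G)=2$.  So with sublinear communication any number of coins yields at most
two bits per round in total, even if the coins are in fact independent.

\subsection{Silent Protocols}
To illustrate the balancing lemma, take two coins and $n=4$, and let
\[
\begin{array}{c|cccc}
x&1000&0100&0010&0001\\ \hline
\Psi_1(x)&00&01&10&11
\end{array}
\qquad
\begin{array}{c|cc}
y&1100,\ 0011&1010,\ 0101\\ \hline
\Psi_2(y)&0&1
\end{array}
\]
with output $\lambda$ on all other sequences.  Wherever the single $1$ of $x$
is, exactly one word of each pair on the right has a $1$ in that place.  The
protocol is extracting, although the parties use the same rounds and do not
talk.

With larger dice, silent parties can do much better than either one alone.
Let $p_1$ put mass $1/2$ on one face and spread the rest evenly over $M^2$
faces, and let $p_2$ be uniform on $M\ge2$ faces.  The entropies are
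$1+\log M$ and $\log M$, and $H^\vee=1+\frac12\log(M-1)$.
Theorem~\ref{thm:silent} gives a total rate above $\frac32\log M$.

\subsection{Two Correlated Fair Coins}
For this pair the outer bound of Theorem~\ref{thm:linear} is attained and can
be computed.

\begin{theorem}\label{thm:coins}
Let $p$ be the distribution of two fair coins that disagree with probability
$\varepsilon\in(0,1/2]$.  For $\delta\in[0,1/2]$ put
$\eta=\delta+\varepsilon(1-2\delta)$.  The largest total rate achievable at
$p$ with cost
\[
c=h(\eta)-h(\delta)\qquad\text{is}\qquad R=1+h(\eta-\delta).
\]
In particular, the joint entropy $1+h(\varepsilon)$ is achievable if and only
if $c\ge h(\varepsilon)$.
\end{theorem}
\noindent The derivative of $c$ in $\delta$ is
$(1-2\varepsilon)h'(\eta)-h'(\delta)$, which is negative for $0<\delta<1/2$.
So $c$ decreases strictly from $h(\varepsilon)$ to $0$, and the theorem
describes the whole trade-off.  For independent fair coins the total rate is
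$1$ at cost $0$, about $1.69$ at cost $0.1$, and $2$ only at cost $1$.

\begin{proof}
Take any one-round scheme.  Given $W=w$, let $u_1,u_2$ be the diagonal entries
of the table of $(X,Y)$, let $v_1\ge v_2$ be the other two entries, and put
$\sigma=u_1+u_2$.  By \eqref{eq:rectangle},
\begin{equation}\label{eq:odds}
u_1u_2=Kv_1v_2,\qquad K=(1-\varepsilon)^2/\varepsilon^2.
\end{equation}
Since $\E\sigma=1-\varepsilon$ and $\E(v_1+v_2)=\varepsilon$, we can write
$\E v_1=\varepsilon(1-\delta')$ and $\E v_2=\varepsilon\delta'$ with
$\delta'\in[0,1/2]$.  Put $\eta'=\delta'+\varepsilon(1-2\delta')$.  The
marginals of the table can be coupled to disagree with probability $v_1-v_2$.
Therefore
\begin{equation}\label{eq:coins-rate}
H_*[W]\le 1+h\bigl(\varepsilon(1-2\delta')\bigr).
\end{equation}

Every row and every column of the table consists of one $u_i$ and one $v_j$,
and it contributes
\[
(u_i+v_j)\,h\Bigl(\frac{v_j}{u_i+v_j}\Bigr)
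=\int_0^{v_j}\log\Bigl(1+\frac{u_i}{t}\Bigr)dt
\]
to $H(X|Y,W=w)+H(Y|X,W=w)$.  Add the four terms, use \eqref{eq:odds}, and
substitute $t=rv_j$.  The sum becomes
\[
F(\sigma,v_1,v_2)=\int_0^1\left[
v_1\log\Bigl(1+\frac{r\sigma+Kv_2}{r^2v_1}\Bigr)+
v_2\log\Bigl(1+\frac{r\sigma+Kv_1}{r^2v_2}\Bigr)\right]dr.
\]
The function $v\log(1+L/v)$, read as $0$ at $v=0$, is jointly concave in
$(v,L)$.  So $F$ is concave on the whole nonnegative orthant, and
\[
\E F\le F\bigl(1-\varepsilon,\ \varepsilon(1-\delta'),\ \varepsilon\delta'\bigr).
\]
The last point comes from a table that satisfies \eqref{eq:odds}, namely that
of a coin of bias $\delta'$ and a copy of it flipped with probability
$\varepsilon$.  The value of $F$ there is
$2h(\varepsilon)+h(\delta')-h(\eta')$.  Hence
\begin{equation}\label{eq:coins-cost}
I_{\rm int}(W)=2h(\varepsilon)-\E F\ge h(\eta')-h(\delta').
\end{equation}
For protocols of cost $c$, Lemma~\ref{lemma:sweep} and \eqref{eq:coins-cost}
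give $\delta'\ge\delta-o(1)$.  Then \eqref{eq:coins-rate} bounds the total
rate by $1+h(\eta-\delta)$.

To achieve this rate we quantize and bin, as Wyner and Ziv do~\cite{wyner},
except that nothing is decoded.  Fix $0<\beta<\eta$.  Take
$2^{\lceil n(c+\beta)\rceil}$ bins, each holding
$\lfloor2^{n(1-h(\eta))}\rfloor$ independent uniform words of $\{0,1\}^n$.
The first party looks for the first word at distance $\lfloor\delta n\rfloor$
from $x$ and announces its bin.  The test accepts if
\begin{itemize}
\item such a word exists,
\item {\em every\/} word in that bin is at distance between $(\eta-\beta)n$
and $(1-\eta+\beta)n$ from $y$, and
\item the weights of $x$ and $y$ are within $\beta n$ of $n/2$.
\end{itemize}
This takes $n(c+\beta)+O(1)$ bits.  By the triangle inequality, an accepted
pair has relative distance between $\eta-\delta-\beta$ and
$1-\eta+\delta+\beta$.  So $\eH(x,y)\ge1+h(\eta-\delta)-\beta'$, where
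$\beta'\to0$ as $\beta\to0$.

It remains to see that under $p$ the test accepts with probability tending to
$1$.  There are at least $2^{n(1-h(\delta)+\beta)-1}$ words, so with high
probability one of them lies on the required sphere around $\bX$.  Its
distance from $\bY$ is then $\eta n+o(n)$, because $\bX\oplus\bY$ is
independent of $\bX$ and of the words.  Given the input and the index of the
chosen word, every other word is uniform, either on $\{0,1\}^n$ or on the
complement of the sphere, which is at least half of $\{0,1\}^n$.  It violates
the second condition with probability at most
$4\cdot2^{-n(1-h(\eta-\beta))}$.  The sum over the bin is at most
$4\cdot2^{-n(h(\eta)-h(\eta-\beta))}$, which tends to $0$.  The third
condition holds by the law of large numbers.  Apply
Corollary~\ref{cor:certify} and let $\beta\to0$.
\end{proof}

\section{The Three Lemmas}\label{sec:proofs}

The first lemma is an upper tail estimate.  We obtain it by the moment method
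of Janson, Oleszkiewicz and Ruci\'nski~\cite{janson}.

\begin{proof}[Proof of Hashing Lemma]
Let $I=\{i\mid\ell_i>0\}$, and put $f_i=\lambda$ for $i\notin I$.  We may
assume that $I$ is nonempty and that a rich $J$ exists; then $2^\ell\le m^n$.
For $i\in I$, choose all the values $f_i(x_i)$ independently: $\bot$ with
probability $1/n$, and each string with probability
$\theta_i=(1-1/n)2^{-\ell_i}$.  By Markov's inequality, the condition on
$\bot$ holds with probability at least $1/2$.

Fix a rich $J$ and a tuple $z$.  Let $N$ be the number of inputs in $J$ that
are mapped to $z$.  Its mean is
\[
\mu=|J|\prod_{i\in I}\theta_i\le(1-1/n)\,2^{-\ell}|J|.
\]
For nonempty $S\subseteq I$, the projection $J_S$ of $J$ is an equiprobable
set, and each of its elements has $|J|/|J_S|$ preimages in $J$.  By richness
and the choice of the $\ell_i$,
\[
|J_S|\prod_{i\in S}\theta_i\ge 2^{-k}(n+1)^{-m}\,n^{3k+m+2}.
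\]

Put $r=n^3$, and condition on the event that fewer than $r$ given inputs are
all mapped to $z$.  Classify each $x\in J$ by the set $S$ of those $i\in I$
for which $x_i$ is the $i$th component of one of the given inputs.  There are
at most $r^{|S|}$ choices for $x_S$, and the values $f_i(x_i)$ with
$i\in I\setminus S$ are not affected by the conditioning.  So the conditional
mean of $N$ is at most
\[
\mu\Biggl(1+\sum_{\emptyset\ne S\subseteq I}
\frac{r^{|S|}}{|J_S|\prod_{i\in S}\theta_i}\Biggr)
\le\mu\Bigl(1+\frac{4^k(1+1/n)^m}{n^2}\Bigr)
\le\Bigl(1-\frac1{2n}\Bigr)2^{-\ell}|J|
\]
for large $n$.  Expand $N^r$ as a sum over $r$-tuples of inputs and apply this
bound $r$ times.  Markov's inequality then gives
\[
\Pr\bigl(N>2^{-\ell}|J|\bigr)\le\Bigl(1-\frac1{2n}\Bigr)^r\le e^{-n^2/2}.
\]
There are at most $(n+1)^mm^n$ pairs $(J,z)$, so for large $n$ some choice of
the maps satisfies all the conditions.
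\end{proof}

A {\em sunflower\/} with $r$ petals is a family of $r$ distinct sets whose
pairwise intersections all equal one set, the core.  By the theorem of
Alweiss, Lovett, Wu and Zhang~\cite{alweiss}, in the form given
in~\cite{bell}, there is a constant $C\ge1$ such that for $r,s\ge2$ every
family of at least $(Cr\log s)^s$ sets of size $s$ contains a sunflower with
$r$ petals.  The use of sunflowers to find disjoint sets with equal sums goes
back to Erd\H{o}s and S\'ark\"ozy~\cite{erdos}.

\begin{proof}[Proof of Balancing Lemma]
Choose at most $D$ members of $F$ that span the rest.  We label the elements
of $T$ in stages.  Suppose that $N\ge4Cs\log s$ elements are still unlabeled,
and let $r\ge2$ be the largest power of two not exceeding $N/(2Cs\log s)$.

The unlabeled elements have at least $(N/s)^s$ subsets of size $s$.  The sums
of the chosen functions over such a subset form a vector that takes at most
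$(sM+1)^D\le2^s$ values.  So at least $(N/2s)^s\ge(Cr\log s)^s$ subsets have
the same vector of sums, and $r$ of them form a sunflower.  Deleting the core
leaves $r$ disjoint nonempty sets of equal size on which every $\phi\in F$ has
the same sum.  Label these sets with the $r$ strings of length $\log r$.

When fewer than $4Cs\log s$ elements remain, label them $\lambda$.  Each stage
adds the same amount to the sums of all strings of one length, so the sums
have the required property.  The $j$th last element to be labeled has
$N\ge j$, and its label has length at least $\log j-\log(4Cs\log s)$.  The
average of $\log j$ over $1\le j\le|T|$ is at least $\log|T|-\log e$.
\end{proof}

In the last lemma the scheme and the bound on its information are
standard~\cite{kaspi,braverman}.  The new step is a recoupling that realizes
the worst coupling for this scheme in all the rounds at once.

\begin{proof}[Proof of Sweep Lemma]
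Write $(X_t,Y_t)$ for the $t$th round, and put
\[
W_t=(t,\Pi,X_{<t},Y_{>t}).
\]
Here is the scheme.  The first party draws a uniform $t$ together with
$X_{<t}$ and $Y_{>t}$, and announces them.  The given round $(X,Y)$ is placed
in position $t$.  The first party privately draws $X_{>t}$ given $Y_{>t}$, the
second privately draws $Y_{<t}$ given $X_{<t}$, and they run the protocol.
Thus $(W,X,Y)$ is distributed as $(W_t,X_t,Y_t)$ with $t$ uniform.

The rounds are independent, so
\[
I(W_t;X_t|Y_t)=I(\Pi;X_t|X_{<t},Y_{\ge t})
\le I(\Pi,Y_{<t};X_t|X_{<t},Y_{\ge t})
= I(\Pi;X_t|X_{<t},\bY).
\]
The sum over $t$ is $H(\Pi|\bY)$.  Given $\bY$, the bits sent by the first
party form a prefix code for $\Pi$, so $H(\Pi|\bY)$ is at most their expected
number.  The same argument applies to the second party, with the rounds in
reverse order.  Hence $nI_{\rm int}(W)\le\E|\Pi|$.

Let $(W,X',Y')$ attain $H_*[W]$, and let $\kappa(\cdot\,|\,w,b)$ be the
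distribution of $X'$ given $W=w$ and $Y'=b$.  Keep $\Pi$ and $\bY$, and
discard $\bX$.  For $t=1,\dots,n$ in turn, put $W'_t=(t,\Pi,X'_{<t},Y_{>t})$
and draw $X'_t$ from $\kappa(\cdot\,|\,W'_t,Y_t)$.  We claim that for
$0\le t\le n$
\begin{equation}\label{eq:sweep}
(\Pi,X'_{\le t},Y_{>t})\quad\text{is distributed as}\quad
(\Pi,X_{\le t},Y_{>t}).
\end{equation}
This is clear for $t=0$.  The claim for $t-1$ says that $(W'_t,Y_t)$ is
distributed as $(W_t,Y_t)$.  Consequently $(W'_t,X'_t,Y_t)$ is distributed as
$(W,X',Y')$ conditioned on the index $t$.  Then $(W'_t,X'_t)$ is distributed
as $(W_t,X_t)$, which is the claim for $t$.

At $t=n$, \eqref{eq:sweep} shows that $(\bX',\bY)$ is a recoupling.  Its
expected type is the distribution of $(X',Y')$, whose entropy is $H_*[W]$.
Lemma~\ref{lemma:recoupling} completes the proof.
\end{proof}

\section{Remarks}
\subsection{Exact and Approximate Extraction}
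The loss in Theorem~\ref{thm:main} is caused by exactness.  If a vanishing
error is allowed, the parties can disclose $\sqrt n$ rounds, estimate $p$,
choose rates whose sums are slightly below the estimated joint entropies, and
apply the hashing lemma to the remaining rounds.  The input is rich with
probability tending to $1$, and on a rich equiprobable set the output is
within $2k/n$ of uniform.

On the other hand, the loss is not removed by knowing $p$ accurately.  The
equalities in Definition~\ref{def:extracting} are polynomial identities in the
distribution.  If they hold in any neighborhood of $p$, however small, they
hold everywhere, and all our upper bounds apply.

\subsection{Binarization Trees}
Suppose that the rounds are known to lie in a subset $\Omega$ of $A$, and that
exactness is required only for distributions on $\Omega$.
Lemma~\ref{lemma:completion} then needs richness only for inputs in
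$\Omega^n$.  In a binarization tree~\cite{pae}, party $i$ sees a symbol in
$\{0,1,\lambda\}$ in each round, and $\Omega$ has one element for each leaf.
The types of the parties' sequences determine the type of the input, so there
is only one coupling to consider.  This explains why no entropy is lost there.
It also shows that every vector whose sums are bounded by the joint entropies
of the parties' symbols is achievable for such a tree with $O(\log n)$
expected bits.  Pae's construction reaches one vector of maximal total rate
with no communication.

\subsection{Couplings in Other Problems}
A minimum over couplings also governs hypothesis testing with zero-rate
communication~\cite{han,shalaby}, where the quantity minimized is a divergence
and the converse uses the blowing-up lemma.  The converse of
Theorem~\ref{thm:main} is in the same spirit.  A maximum over couplings
appears in Yu and Tan's bounds on exact common information~\cite{yu}.
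Computing $H_*$ is NP-hard already for two dice~\cite{kovacevic}, so by
Theorem~\ref{thm:main} the same is true of the optimal total rate.

\subsection{Open Problems}
Our protocols are shown to exist by counting, and we make no claim about their
running time.  Communication is measured in expectation, and the outputs are
not required to be independent of the transcript.  We do not know whether the
region \eqref{eq:region} can always be reached with no communication, or with
$o(n)$ bits in the worst case; for two parties Theorem~\ref{thm:silent} leaves
a gap of at most two bits per round.  Nor do we know whether the outer bound
of Theorem~\ref{thm:linear} is tight for all dependent dice, as it is for two
fair coins.

\end{document}
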